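# A Sharp Limit on Extremum-Seeking Probing Through the Defocusing Nonlinear Schrödinger Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biazetto, de Andrade, Oliveira and Krstic designed an extremum-seeking (ES) controller for the linearized Schrödinger equation. It makes the state at the uncontrolled Neumann end follow a sinusoidal probe around the optimizer, with a stated error $\mathcal O(1/\omega)$. This paper determines how far such probe tracking extends when the defocusing term $g|u|^2u$, $g>0$, is restored. We bound the large negative frequencies of every boundary trace of bounded mean square, independently of the input and the initial state, with a sharp leading constant.

Suppose that the probing frequencies $\omega_1>\omega_2$ are large and in a fixed rational ratio, that the amplitudes $a_1,a_2$ are comparable, and that the probed region stays strictly inside the range of the steady states. Then $a_1$ has the asymptotically sharp threshold $8\sqrt{2\omega_1/g}\,e^{-\sqrt{\omega_1}}$. Below it, the probe can be generated exactly. Above it, no input sustains the probe even approximately. For fixed amplitudes, the least root-mean-square tracking error tends to $\frac12\sqrt{a_1^2+a_2^2}$ as the frequencies grow. Probes with only positive frequencies avoid the obstruction. Our constructions are periodic motion plans, and their stabilization is not treated.

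## I. Introduction

Extremum seeking through a partial differential equation (PDE) commonly starts with motion planning: the boundary input is shaped so that a prescribed probe reaches the unknown map [2]. Biazetto et al. [1] carried this out for the linearized Schrödinger equation, using the Newton-based scheme of [3]. Their Theorem 1 states that the error relative to the probing motion becomes $\mathcal O(1/\omega)$, at the price of an input exponentially large in $\sqrt\omega$. A later paper on the Euler–Bernoulli beam proves an error $\mathcal O(\omega^{-1/2})$ at the same price [4], and decaying probes give unbiased convergence through delays and diffusion [5]. In [1], [4] and [5] the PDE is linear, so a large enough input produces any sinusoidal probe.

The model of [1] is the linearization at zero of the cubic Schrödinger equation. That equation is exactly controllable, locally from the boundary [6] and globally in large time from an interior region [7]. These results concern final states, whereas probing prescribes a boundary trace over time. Restrictions on traces are known on the half-line. Lenells and Fokas [8] gave necessary conditions on the asymptotically periodic boundary values of solutions that decay at infinity, and Sakhnovich [9] described the evolution of the contractive Weyl function of bounded solutions. On an interval, the corresponding global relation [10] contains the data at the far end, which a controller is free to choose. Bounds independent of boundary data are classical for elliptic equations with absorption [11], [12], but they use a comparison principle that the Schrödinger equation lacks.

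We prove such a bound for the defocusing cubic equation (Theorem 1). The proof uses the Zakharov–Shabat Lax pair [13] and the Weyl function, as in [9]. The new steps are to eliminate the controlled end by a maximum principle in the spectral variable, and to estimate the remaining terms using only the mean square of the trace. Combined with two constructions, the bound gives the high-frequency amplitude threshold and the optimal tracking error for the probe of [1], when the probed region lies within the range of the steady states (Theorem 2). In particular, at fixed amplitudes the $\mathcal O(1/\omega)$ conclusion of [1] extends to no $g>0$, whatever the controller. We know of no earlier input-independent bound of this kind. Nothing below relies on the stability theorem of [1].

Section II states the problem. Section III treats demodulation, constructs the probes and introduces a Riccati transformation. Section IV proves the lower bound and its sharpness, together with a weaker obstruction for other powers. Section V evaluates the threshold, and Section VI concludes.

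## II. Problem Formulation

### A. Nonlinear Schrödinger Model

For $x\in[0,1]$, consider
$$u_t+i\,u_{xx}=ig|u|^2u,\tag{1}$$
$$u(t,1)=\theta(t),\qquad u_x(t,0)=0,\tag{2}$$
with complex input $\theta$ and trace $\Theta(t)=u(t,0)$. The plant of [1] has $g=0$. We take $g>0$ unless stated otherwise.

A *trajectory* on $[0,T]$ is any solution of (1)–(2), for some input, in $C([0,T];H^2(0,1))\cap C^1([0,T];L^2(0,1))$. A statement about all trajectories therefore covers every initial state and every controller that produces a solution in this class. This includes noncausal controllers that know the map and the state.

The function $v=\sqrt{g/2}\,u$ satisfies
$$v_{xx}=iv_t+F(v),\qquad F(v)=2|v|^2v.\tag{3}$$
Proofs for (1) are written for $v$, that is, for $g=2$. There we write $q$ and $q^*$ for the scaled trace and optimizer.

A steady state with trace $\Theta^*$ solves $\psi''=g|\psi|^2\psi$, $\psi(0)=\Theta^*$, $\psi'(0)=0$. By the first integral of this equation, it exists on $[0,1]$ exactly when
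$$\sqrt g\,|\Theta^*|<K_0:=\sqrt2\int_1^\infty\frac{dr}{\sqrt{r^4-1}}\approx1.854.\tag{4}$$
Its input is $\theta^*=\psi(1)$. Comparison with a steady state also shows that, for continuous $\rho\ge0$ on $[0,X]\subset[0,1]$ and $A'<K_0$,
$$\rho(x)\le\frac{A'}{\sqrt2}+2\int_0^x(x-\xi)\rho(\xi)^3d\xi\quad\Longrightarrow\quad\rho\le C(A').\tag{5}$$

### B. Control Problem

As in [1], the output is $y=Q(\Theta)$, where $Q$ is quadratic on $\mathbb C\cong\mathbb R^2$, with optimizer $\Theta^*$ and definite Hessian $H$. The probe and the tracking error are
$$D(t)=a_1\sin\omega_1t+ia_2\sin\omega_2t,\qquad\vartheta=\Theta-\Theta^*-D.\tag{6}$$
Here $a_j>0$, $|a|=(a_1^2+a_2^2)^{1/2}$, and $\omega_j=n_j\omega$ with fixed integers $n_1>n_2\ge1$. Rational multiples reduce to this case by rescaling $\omega$, and the opposite order only exchanges the indices. We put $\Pi=2\pi/\omega$.

Write $\langle f\rangle_T=T^{-1}\int_0^Tf\,dt$ and $\|f\|_T=\langle|f|^2\rangle_T^{1/2}$. The best achievable tracking error is
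$$\mathcal E=\inf_u\ \liminf_{T\to\infty}\|\vartheta\|_T,\tag{7}$$
where the infimum runs over all trajectories on $[0,\infty)$. For $g=0$, Lemma 1 of [1] gives $\mathcal E=0$. For $g>0$, the answer is governed by
$$B(\nu)=4\sqrt{2\nu/g}\;e^{-\sqrt\nu},\qquad a_c=2B(\omega_1).\tag{8}$$

Outside Section III-A the map plays no role, and $\Theta^*$ may be any center of probing. The letter $C$ denotes constants that depend only on the parameters fixed in each statement.

## III. Probing Design and Boundary Dynamics

### A. Demodulation Signals

We first explain why the sign of a frequency matters for ES. Write $He=\mu_0e+\mu_1\bar e$ for $e\in\mathbb C$, where
$$\mu_0=\tfrac12(H_{11}+H_{22}),\qquad\mu_1=\tfrac12(H_{11}-H_{22})+iH_{12}.$$
If a probe $P$ is added to a constant $\hat\Theta$, and $G=H(\hat\Theta-\Theta^*)$ is the gradient there, then
$$y=Q(\hat\Theta)+\Re(G\bar P)+\tfrac12\mu_0|P|^2+\tfrac12\Re(\mu_1\bar P^2).\tag{9}$$
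In this subsection assume $\omega_1/\omega_2\notin\{2,3\}$, so that $\omega_1,\omega_2,2\omega_1,2\omega_2,\omega_1\pm\omega_2$ are distinct.

Suppose that only the positive-frequency half of (6) reaches the map, so that $P=\frac{a_1}{2i}e^{i\omega_1t}+\frac{a_2}2e^{i\omega_2t}$. By (9), the diagonal demodulators $N_{jj}=-8a_j^{-2}\cos2\omega_jt$ of [3] give
$$\langle N_{11}y\rangle_\Pi=\tfrac12\Re\mu_1=-\langle N_{22}y\rangle_\Pi.$$
The estimated Hessian is then traceless, so it is never definite.

Other demodulators do recover the Hessian from positive frequencies. For $P=a_1e^{i\omega_1t}+a_2e^{i\omega_2t}$, (9) gives
$$G=\frac2{a_1}\langle ye^{i\omega_1t}\rangle_\Pi,\quad
\mu_0=\frac2{a_1a_2}\langle y\cos((\omega_1-\omega_2)t)\rangle_\Pi,\quad
\mu_1=\frac2{a_1a_2}\langle ye^{i(\omega_1+\omega_2)t}\rangle_\Pi.\tag{10}$$

### B. Additive Probing Signals

We solve (3) in the $x$ direction in a Gevrey class, an approach used for semilinear heat equations in [14]. For a $\Pi$-periodic $f$, let $f_n$ be the coefficient of $e^{in\omega t}$. Equation (3) becomes $v_n''+n\omega v_n=F(v)_n$. With $v_n'(0)=0$, this is
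$$v_n(x)=v_n(0)\cos(\sqrt{n\omega}\,x)+\int_0^xS_n(x-\xi)F(v)_n(\xi)\,d\xi,\tag{11}$$
where $S_n(x)=\sin(\sqrt{n\omega}\,x)/\sqrt{n\omega}$ and $S_0(x)=x$. For $n<0$ these functions are hyperbolic.

Put $k_n=\sqrt{|n|\omega}$ and
$$[f]_x=\sum_n(1+|n|)e^{k_n(1-x)}|f_n|.$$
This norm is submultiplicative and invariant under conjugation. For $n,n'\ne0$ we have $k_{n+n'}\le k_n+k_{n'}-(2-\sqrt2)\sqrt\omega$. Hence, if $f$ and $\tilde f$ have zero mean,
$$[f\tilde f]_x\le\eta(x)[f]_x[\tilde f]_x,\qquad\eta(x)=e^{-\sqrt\omega(1-x)/2}.\tag{12}$$
The weight also absorbs the growth of the kernel:
$$e^{k_n(1-x)}|S_n(x-\xi)|\le\omega^{-1/2}e^{k_n(1-\xi)}\qquad(n\ne0,\ \xi\le x).\tag{13}$$
If a solution of (11) is continuous on $[0,1]$ in the norm $[\cdot]_1$, then $v$, $v_t$ and $v_{xx}$ are continuous, so $v$ is a periodic trajectory.

**Lemma 1.** *Fix an integer $N\ge1$, $A<K_0$, $\varepsilon\in(0,1)$ and $L\ge1$. There is $\omega_0$ such that the following holds for $\omega\ge\omega_0$ and $\sqrt g|\Theta^*|\le A$. If*
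$$|d_{-N}|\le(1-\varepsilon)B(N\omega),\qquad|d_n|\le LB(N\omega)\quad(0<|n|\le N),$$
*then $\Theta^*+\sum_{0<|n|\le N}d_ne^{in\omega t}$ is the trace of a $\Pi$-periodic trajectory.*

*Proof.* **Leading profile.** Let $k=\sqrt{N\omega}$. The function $\Phi=\phi(x)e^{-iN\omega t}$ solves (3) if
$$\phi''=k^2\phi+2|\phi|^2\phi,\qquad\phi(0)=d_{-N},\quad\phi'(0)=0.$$
To bound $\phi$, we may assume $b=d_{-N}>0$. Then $\phi'^2=(\phi^2-b^2)(k^2+b^2+\phi^2)$.

Put $\chi=\frac12(\phi+\sqrt{\phi^2-b^2})$ and $\kappa^2=k^2+2b^2$. Since $\phi=\chi+b^2/(4\chi)$ and $\chi\ge b/2$, we have $\phi^2\le\chi^2+b^2$. Therefore
$$\chi'\le\chi\sqrt{\kappa^2+\chi^2},\qquad\chi(0)=b/2\le2(1-\varepsilon)ke^{-k}.$$
The function $Y=\kappa/\sinh(\kappa(1-x)+\varepsilon/2)$ solves $Y'=Y\sqrt{\kappa^2+Y^2}$. As $\kappa-k\to0$, for large $k$ we have $Y(0)\ge2\kappa e^{-\kappa-\varepsilon/2}\ge\chi(0)$. Thus $\phi$ exists on $[0,1]$, and $\phi\le2Y\le Cke^{-k(1-x)}$.

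Let $\Lambda=\sum_{n\ne0,-N}d_n\cos(\sqrt{n\omega}\,x)e^{in\omega t}$. The term $n=N$ contributes at most $Cke^{-kx}$ to $[\Lambda]_x$, and each other term at most $Cke^{k_n-k}\le C$. Hence
$$[\Phi]_x\le Ck,\qquad[\Lambda]_x\le C(1+ke^{-kx}).\tag{14}$$

**Remainder.** Prescribe $v_n(0)$ by the desired trace. By (13), equation (11) for the weighted coefficients is a Volterra equation in $\ell^1$. Its kernel is bounded and strongly continuous, and its nonlinearity is Lipschitz on bounded sets. The solution therefore continues as long as $[v]_x$ stays bounded.

Write $v=m(x)+\tilde v$, where $m$ is the time mean, and $\tilde v=\Phi+\Lambda+\zeta$. Then
$$F(v)-F(\Phi)=F(m)+\big(4|m|^2\tilde v+2m^2\overline{\tilde v}\big)+R,$$
$$R=4m|\tilde v|^2+2\bar m\tilde v^2+F(\tilde v)-F(\Phi).$$
Both $F(\Phi)$ and the bracketed term have zero mean. Thus
$$m=q^*+\int_0^x(x-\xi)\big(F(m)+R_0\big)d\xi,\qquad
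\zeta_n=\int_0^xS_n(x-\xi)\big(F(v)-F(\Phi)\big)_nd\xi\quad(n\ne0).$$

Set $E=1+|m|+[\zeta]_x$, and suppose $E\le k^{1/4}$ on $[0,X]$. There $[\tilde v]_x\le Ck$, and (12) and (14) give
$$[R]_x\le Ck^2\eta\,\big(|m|+[\Lambda+\zeta]_x\big)\le Ck^2\eta E+Ck^3e^{-\sqrt\omega/2}.\tag{15}$$

For $x\le1-6\omega^{-1/2}\ln k$ we have $\eta\le k^{-3}$, so $|R_0|\le Ck^{-3/4}$. For large $k$, (5) then gives $|m|\le C$ in this region. The rest of $[0,X]$ has length $\mathcal O(k^{-1}\ln k)$, and $|m|\le k^{1/4}$ on it. Hence $\int_0^X(|m|^2+|m|^3)\,dx\le C$.

Inserting this bound, (13) and (15) in the equations for $m$ and $\zeta$ gives
$$E(x)\le C+C\int_0^x\big(k+k^2(1-\xi)\big)\eta(\xi)E(\xi)\,d\xi.$$
The kernel has integral at most $2\sqrt N+4N$. Gronwall's inequality gives $E\le C$, independently of $k$ and $X$. For large $k$, $E$ thus never reaches $k^{1/4}$, and the solution extends to $x=1$. $\square$

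Positive frequencies do not have to be exponentially small.

**Lemma 2.** *Fix an integer $N\ge1$ and $A<K_0$. There are $C,\omega_0$ such that the following holds for $g\ge0$ and $\omega\ge\omega_0$. Let $P=\sum_{n=1}^Nd_ne^{in\omega t}$ and $\alpha=\sum|d_n|$, with $\sqrt g(|\Theta^*|+\alpha)\le A$. Then some $\Pi$-periodic trajectory satisfies*
$$\sup_t|\Theta-\Theta^*-P|\le C\alpha/\omega,\qquad\sup_t|\theta-\theta^*|\le C\alpha.$$

*Proof.* Let $\Lambda=\sum d_n\cos(k_nx)e^{in\omega t}$. For $g=0$, take $u=\Theta^*+\Lambda$.

For $g=2$, choose $\varepsilon>0$ with $(1+\varepsilon)A<K_0$. Consider the zero-mean functions $\tilde v$, continuous in $x$ in the norm $[\cdot]_1$, with $\sup_x[\tilde v-\Lambda]_1\le\varepsilon\alpha$. They satisfy $|\tilde v|\le(1+\varepsilon)\alpha$ pointwise.

Given $\tilde v$, solve $m''=F(m+\tilde v)_0$ with $m(0)=q^*$ and $m'(0)=0$. Applying (5) to $|m|+(1+\varepsilon)\alpha$ shows that $m$ exists on $[0,1]$ and $|m|\le C$. By Gronwall's inequality, $m$ is Lipschitz in $\tilde v$ and $|m-\psi|\le C\alpha$. The zero-mean part $f$ of $F(m+\tilde v)$ therefore satisfies $[f]_1\le C\alpha$ and is Lipschitz in $\tilde v$, with constant $C$.

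Define a new $\tilde v$ as follows. For $n>0$, use (11) with initial value $d_n$ (zero for $n>N$) and forcing $f_n$. For $n<0$, use
$$v_n(x)=-\frac1{2k_n}\int_0^1\big(e^{-k_n|x-\xi|}+e^{-k_n(x+\xi)}\big)f_n(\xi)\,d\xi,\tag{16}$$
which solves $v_n''-k_n^2v_n=f_n$ with $v_n'(0)=0$. All these kernels are bounded by $\omega^{-1/2}$. For large $\omega$ we obtain a contraction of the chosen ball, and its fixed point gives a trajectory $m+\tilde v$.

The input bound follows from the bounds on $m-\psi$ and $\tilde v$. Only (16) contributes to the trace error, and
$$\sum_{n<0}|v_n(0)|\le\omega^{-1/2}\int_0^1e^{-\sqrt\omega\,\xi}\,C\alpha\,d\xi\le C\alpha/\omega.\qquad\square$$

Apply Lemma 2 at the center $\hat\Theta$, with fixed amplitudes that satisfy its hypothesis. Then (10) returns the gradient and the full Hessian up to $\mathcal O(1/\omega)$, and the probing input is $\mathcal O(|a|)$, without the exponential factor of [1].

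### C. Riccati Transformation

Let $v$ be any trajectory of (3) on $[0,T]$. For $\Re s\ge0$, define $W(t,x,s)$ by
$$W_x=sW-v+\bar vW^2,\qquad W(t,1,s)=0,\tag{17}$$
and put $w(t,s)=W(t,0,s)$. This is a Weyl function of the Zakharov–Shabat system. The next lemma is the finite-interval form of its known evolution law [9], [10].

**Lemma 3.** *The solution of (17) exists on $[0,1]$, satisfies $|W|<1$, and*
$$-iw_t=sq+(2|q|^2-s^2)w-s\bar qw^2+e^{-s}h.\tag{18}$$
*The functions $w$ and $h$ are continuous in $(t,s)$ and holomorphic in $\Re s>0$. Moreover, $|h|\le C_v(1+|s|)$, where $C_v$ depends on the trajectory.*

*Proof.* From (17),
$$(1-|W|^2)_x=2\Re(\bar vW)(1-|W|^2)-2(\Re s)|W|^2.$$
Integrating backward from $x=1$ gives $|W|<1$, and hence existence. By the usual dependence of solutions on parameters, $W$ is holomorphic in $s$ and $C^1$ in $t$.

Let $\mathcal L=\partial_x-s-2\bar vW$ and
$$V=sv+v_x+(2|v|^2-s^2)W+(\bar v_x-s\bar v)W^2.$$
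Differentiation and (17) give
$$\mathcal LW_t=-v_t+\bar v_tW^2,\qquad
\mathcal LV=\big(v_{xx}-F(v)\big)+\overline{\big(v_{xx}-F(v)\big)}\,W^2.$$
By (3), $\mathcal L(-iW_t-V)=0$. Integrate this from $x=1$ to $x=0$ and use $v_x(t,0)=0$. The result is (18) with
$$h=-(sv+v_x)(t,1)\exp\Big(-2\int_0^1\bar vW\,dx\Big).$$
The bound on $h$ follows from $|W|<1$. $\square$

The input enters (18) through $h$, and $C_v$ can be arbitrarily large. Time averages of $h$, however, are controlled by the trace alone.

**Lemma 4.** *Let $k>0$, $I=[t_1,t_2]\subset[0,T]$ and $\varphi\in C^1(I)$. For $\Re s\ge0$,*
$$\Big|\int_I\varphi\,h(t,s)\,dt\Big|\le|s+k|^2\sup_{\lambda\in\mathbb R}\frac{M_\varphi(\lambda)}{\lambda^2+k^2},\tag{19}$$
*where*
$$M_\varphi(\lambda)=|\varphi(t_1)|+|\varphi(t_2)|+\int_I\Big(|\varphi'|+\big(\lambda^2+2|\lambda||q|+2|q|^2\big)|\varphi|\Big)dt.$$

*Proof.* For $s=i\lambda$ we have $|e^{-s}|=1$. Solve (18) for $h$, integrate the term $w_t$ by parts, and use $|w|<1$. This gives $|\int_I\varphi h\,dt|\le M_\varphi(\lambda)$.

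The function $(s+k)^{-2}\int_I\varphi h\,dt$ is holomorphic in the right half-plane and continuous on its closure. By Lemma 3, it tends to zero at infinity. The maximum principle gives (19). $\square$

### D. Error Dynamics

Fix $A>0$. Put $r=q-q^*$ and $\sigma=\|r\|_T$, and assume $|q^*|+\sigma\le A$. For large $k$ and $|s-k|\le k/2$, define
$$\Omega(s)=s^2\sqrt{1+4|q^*|^4/s^4},\qquad w^*(s)=\frac{2sq^*}{s^2-2|q^*|^2+\Omega(s)}.\tag{20}$$
Both functions are holomorphic, with $|\Omega-s^2|\le C$ and $|w^*|\le C/k$.

With $q=q^*$ and $h=0$, the right side of (18) vanishes at $w=w^*$ and has $w$-derivative $-\Omega$ there. Hence $z=w-w^*$ satisfies $|z|\le2$ and
$$-iz_t+\Omega z=sr-s\overline{q^*}z^2-s\bar rw^2+2\big(|q|^2-|q^*|^2\big)w+e^{-s}h.\tag{21}$$

At $s=k$ this equation has no damping. We therefore estimate $z$ for nonreal $s$ and return to $s=k$ by subharmonicity.

**Lemma 5.** *There are $C,k_*$, depending only on $A$, such that for $k\ge k_*$,*
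$$\|z(\cdot,k)\|_T\le C\delta,\qquad\delta=\frac\sigma k+e^{-k/2}+\frac1{k\sqrt T}.\tag{22}$$

*Proof.* **Estimate off the real axis.** Let $s=k+\frac k2e^{i\beta}$ with $\sin\beta\ne0$, and put $\gamma=|\Im s^2|$. Then $\frac12k^2|\sin\beta|\le\gamma\le\frac32k^2$. By (21),
$$z_t=-is^2z+f+ie^{-s}h,\qquad|f|\le Ck(|z|+|r|)+2|r|^2.$$
Apply variation of constants from $t_0=0$ if $\Im s^2<0$, and from $t_0=T$ otherwise. Between $t_0$ and $t$, the kernel $\varphi(\tau)=e^{-is^2(t-\tau)}$ has modulus $e^{-\gamma|t-\tau|}$.

Let $\mathcal K$ be the integral operator on $(0,T)$ with kernel $e^{-\gamma|t-\tau|}$. Its norm on $L^1$ and on $L^2$ is at most $2/\gamma$. Apply Lemma 4 with the above $\varphi$ held fixed. Since $|\varphi'|\le Ck^2|\varphi|$ and $|q|^2\le2A^2+2|r|^2$, we get
$$\Big|\int_{t_0}^t\varphi h\,d\tau\Big|\le C\big(k^2/\gamma+\mathcal K(|r|^2)(t)\big).$$
As $|e^{-s}|\le e^{-k/2}$, it follows that
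$$|z|\le2e^{-\gamma|t-t_0|}+Ck\,\mathcal K(|z|+|r|)+Ck^2\gamma^{-1}e^{-k/2}+C\mathcal K(|r|^2).$$
Multiply by $|z|$ and average. Use $|z|\le2$ on the last term and Cauchy–Schwarz on the others:
$$\|z\|_T^2\le\frac{C_1k}\gamma\|z\|_T^2+C\|z\|_T\Big(\frac1{\sqrt{\gamma T}}+\frac{k\sigma+k^2e^{-k/2}}\gamma\Big)+\frac{C\sigma^2}\gamma.$$
If $|\sin\beta|\ge4C_1/k$, the first term is absorbed on the left, and $\|z\|_T\le C\delta/|\sin\beta|$.

**Return to the real axis.** The remaining angles have measure at most $C/k$, and on them $\|z\|_T\le2\le2e^{k/2}\delta$. The map $s\mapsto z(\cdot,s)\in L^2(0,T)$ is holomorphic, so $\ln\|z\|_T$ is subharmonic. The mean value inequality on the circle gives
$$\ln\frac{\|z(\cdot,k)\|_T}\delta\le\frac1{2\pi}\int_0^{2\pi}\ln^+\frac C{|\sin\beta|}\,d\beta+\frac Ck\Big(\frac k2+\ln2\Big)\le C.\qquad\square$$

## IV. Lower Bound and Sharpness Analysis

**Theorem 1.** *For each $A>0$ there are $C,\nu_0$ with the following property. Let $g>0$, $T>0$ and $\Theta^*\in\mathbb C$. Every trajectory on $[0,T]$ with $\sqrt g\,(|\Theta^*|+\|\Theta-\Theta^*\|_T)\le A$ satisfies, for all $\nu\ge\nu_0$,*
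$$\big|\langle(\Theta-\Theta^*)e^{i\nu t}\rangle_T\big|\le B(\nu)+\frac C{\sqrt\nu}\Big(B(\nu)+\|\Theta-\Theta^*\|_T+\frac1{\sqrt g\,T}\Big).\tag{23}$$

*Proof.* **Resonant spectral parameter.** Choose $k=(\nu^2-4|q^*|^4)^{1/4}$. Then $\Omega(k)=\nu$ and $k=\sqrt\nu+\mathcal O(\nu^{-3/2})$.

Take $s=k$ in (21) and multiply by $e^{i\nu t}$. The left side becomes $-i(e^{i\nu t}z)_t$, whose average has modulus at most $4/T$. Using $|w|<1$, we obtain
$$k|\langle re^{i\nu t}\rangle_T|\le\frac4T+Ak\|z\|_T^2+k\sigma\|w\|_T+C\sigma+e^{-k}|\langle he^{i\nu t}\rangle_T|.\tag{24}$$

**Nonlinear terms.** By Lemma 5 and $\sigma\le A$,
$$k\|z\|_T^2\le C\big(\sigma+ke^{-k}+1/T\big).$$
Since $\|w\|_T\le C/k+C\delta$ and $\sigma/\sqrt T\le\sigma^2+1/T$, we also have
$$k\sigma\|w\|_T\le C\big(\sigma+\sigma^2+\sigma ke^{-k/2}+\sigma/\sqrt T\big)\le C(\sigma+1/T).$$

**Contribution of the input.** In Lemma 4 take $I=[0,T]$ and $\varphi=e^{i\nu t}/T$. Since $\|q\|_T\le A$,
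$$M_\varphi(\lambda)\le\frac2T+\nu+\lambda^2+2A|\lambda|+2A^2\le(\lambda^2+k^2)\Big(1+\frac Ck+\frac2{k^2T}\Big).$$
At $s=k$, (19) gives $|\langle he^{i\nu t}\rangle_T|\le4k^2+Ck+8/T$.

**Conclusion.** Substituting these bounds in (24) yields
$$|\langle re^{i\nu t}\rangle_T|\le4ke^{-k}+\frac Ck\big(ke^{-k}+\sigma+1/T\big).$$
Since $4ke^{-k}=B(\nu)(1+\mathcal O(\nu^{-3/2}))$ for $g=2$, this is (23). $\square$

The constant $4\sqrt2$ in $B$ cannot be lowered. To see this, apply Lemma 1 to the trace $(1-\varepsilon)B(\nu)e^{-i\nu t}$, let $T\to\infty$, and then let $\nu\to\infty$.

The sign of $g$ is also essential. For $g<0$, all real solutions of $\phi''=\nu\phi+g\phi^3$ are bounded, so $be^{-i\nu t}$ is a trace for every $b$.

We now apply Theorem 1 to the probe of [1].

**Theorem 2.** *Fix $n_1>n_2\ge1$, $A<K_0$, $\varepsilon\in(0,1)$ and $L\ge1$. There are $C,\omega_0$ such that the following holds whenever*
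$$g>0,\qquad\omega\ge\omega_0,\qquad\sqrt g\,(|\Theta^*|+|a|)\le A,\qquad a_2\le La_1.$$
*Every trajectory on $[0,T]$, with $T$ a multiple of $\Pi$, satisfies*
$$\|\vartheta\|_T\ge\Big(\sum_{j=1}^2\big(\tfrac12a_j-B(\omega_j)\big)_+^2\Big)^{1/2}-\frac C{\sqrt\omega}\Big(|a|+\frac1{\sqrt g\,T}\Big).\tag{25}$$
*Moreover, with $a_c=8\sqrt{2\omega_1/g}\,e^{-\sqrt{\omega_1}}$:*

1. *If $a_1\le(1-\varepsilon)a_c$, some periodic trajectory has $\vartheta\equiv0$, so $\mathcal E=0$.*
2. *If $a_1\ge(1+\varepsilon)a_c$, then $\mathcal E\ge\varepsilon a_1/5$.*
3. *In all cases,*
$$\frac{|a|}2-2B(\omega_2)-\frac{C|a|}{\sqrt\omega}\le\mathcal E\le\frac{|a|}2+\frac{C|a|}\omega.$$
*The upper bound is met by a periodic trajectory with $|\theta-\theta^*|\le C|a|$.*

*In particular, for fixed $g$, $\Theta^*$ and amplitudes as above, $\mathcal E\to|a|/2$ as $\omega\to\infty$.*

*Proof.* **Finite horizon.** If $\|\vartheta\|_T>|a|$, then (25) is immediate. Otherwise $\|\Theta-\Theta^*\|_T\le2|a|$, and Theorem 1 applies with $2A$. Since $|\langle De^{i\omega_jt}\rangle_T|=a_j/2$, it gives
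$$|\langle\vartheta e^{i\omega_jt}\rangle_T|\ge\big(\tfrac12a_j-B(\omega_j)\big)_+-\frac C{\sqrt\omega}\Big(|a|+\frac1{\sqrt g\,T}\Big).$$
Indeed, this is trivial if $B(\omega_j)\ge a_j/2$, and otherwise $B(\omega_j)\le|a|$ in the remainder of (23). Bessel's inequality gives (25).

**Infinite horizon.** If $T'$ is the largest multiple of $\Pi$ not exceeding $T$, then $\|\vartheta\|_T^2\ge(T'/T)\|\vartheta\|_{T'}^2$. Hence the right side of (25), without the term in $1/T$, is a lower bound for $\mathcal E$.

In case 2 we have $\frac12a_1-B(\omega_1)\ge\varepsilon a_1/4$ and $|a|\le(1+L)a_1$, so the claim follows for large $\omega$. The lower bound in case 3 follows from the triangle inequality and $B(\omega_1)\le B(\omega_2)$.

**Matching trajectories.** Case 1 is Lemma 1 with $N=n_1$ and $|d_{\pm n_j}|=a_j/2$. For the upper bound in case 3, apply Lemma 2 to the positive-frequency half $P$ of $D$. Here $\alpha=(a_1+a_2)/2\le|a|$ and $\|D-P\|_\Pi=|a|/2$. $\square$

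The probe has mean square $|a|^2/2$, so at high frequency the unavoidable mean-square error is half of its power. Arbitrarily large inputs then do asymptotically no better than a probing input of size $\mathcal O(|a|)$.

Approximate tracking of general signals also fails, on every time horizon.

**Corollary 1.** *For every $g>0$ and $T>0$, the traces of all trajectories on $[0,T]$ form a nowhere dense subset of $L^2(0,T)$. For $g=0$ they are dense.*

*Proof.* Given $f\in L^2(0,T)$ and $\rho>0$, put $f_\nu=f+\rho e^{-i\nu t}$. A trace with $\|\Theta-f_\nu\|_T\le\rho/2$ has $\|\Theta\|_T\le\|f\|_T+2\rho$. By the Riemann–Lebesgue lemma, it also has $|\langle\Theta e^{i\nu t}\rangle_T|\ge\rho/2-o(1)$. For large $\nu$ this contradicts Theorem 1 with $\Theta^*=0$. Thus the closure of the set of traces contains no ball.

For $g=0$, the solutions $\cos(\sqrt\lambda\,x)e^{i\lambda t}$, $\lambda\in\mathbb R$, produce all trigonometric polynomials. $\square$

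Theorem 1 uses integrability. A weaker obstruction holds for every defocusing power. It combines a virial identity in $x$, analogous to Glassey's [15], with the test function method [16].

**Proposition 1.** *Fix $p>1$ and $g>0$, and replace $|u|^2u$ in (1) by $|u|^{p-1}u$. Every $\Pi$-periodic solution in $C(\mathbb R;H^2)\cap C^1(\mathbb R;H^1)$ satisfies, for each positive integer multiple $\nu$ of $\omega$,*
$$|\langle\Theta e^{i\nu t}\rangle_\Pi|\le\frac{C(1+J_+)}{\sqrt\nu},\qquad J=\langle\Im(\bar\Theta\dot\Theta)\rangle_\Pi.\tag{26}$$
*Consequently, at fixed amplitudes no family of such solutions has $\sup_t(|\vartheta|+|\dot\vartheta|)=\mathcal O(1/\omega)$ as $\omega\to\infty$.*

*Proof.* **Interior bound.** With averages over one period, put
$$M=\langle|u|^2\rangle,\quad U=\langle|u|^{p+1}\rangle,\quad Z=\langle|u_x|^2\rangle,\quad j=\langle\Im(\bar uu_t)\rangle.$$
The equation and an integration by parts in time give
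$$j'=2\langle\Im(\bar u_xu_t)\rangle,\qquad Z'=-j'+\tfrac{2g}{p+1}U',\qquad\tfrac12M''=Z-j+gU.$$
Thus $Z+j-\frac{2g}{p+1}U$ is constant, and its value at $x=0$ is at most $J$. Eliminating $j$ yields
$$g\,\frac{p-1}{p+1}\,U\le J+\tfrac12M''.$$
Multiply by $\zeta=(1-x^2)^{2(p+1)/(p-1)}$ and integrate by parts twice. The boundary terms vanish, and $|\zeta''|M\le C(\zeta U)^{2/(p+1)}$. Young's inequality then gives $\int_0^{1/2}U\,dx\le C(1+J_+)$.

**Fourier coefficient.** The function $\hat u=\langle ue^{i\nu t}\rangle$ satisfies $\hat u'(0)=0$ and
$$|\hat u|+|\hat u''-\nu\hat u|\le C(1+U).$$
Test $\hat u''-\nu\hat u$ against $\chi(x)e^{-\sqrt\nu x}$, where $\chi$ is smooth, equals $1$ on $[0,\frac14]$, and vanishes on $[\frac12,1]$. Two integrations by parts give $\sqrt\nu\,|\hat u(0)|\le C\int_0^{1/2}(1+U)\,dx$, which proves (26).

Finally, $\langle\Im(\bar D\dot D)\rangle=0$, so a family as in the statement would have $J=\mathcal O(1)$. Its coefficient in (26) at $\nu=\omega_1$ would tend to $a_1/2$ in modulus, a contradiction. $\square$

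The estimate that Proposition 1 excludes is part of the conclusion of [1, Theorem 1], whose norm controls both $\vartheta$ and $\dot\vartheta$.

## V. Numerical Values

The table solves $a_c=0.1$ for $\omega_1>1$, using the amplitude of the example in [1].

| $g$ | $1$ | $10^{-2}$ | $10^{-6}$ | $10^{-12}$ |
|---|---|---|---|---|
| critical $\omega_1$ | 44 | 86 | 204 | 467 |

The critical frequency grows only like $\ln^2(1/(a_1\sqrt g))$. Weakening the nonlinearity by twelve orders of magnitude raises it by about one. These figures evaluate the asymptotic formula. They are not simulations, and $\omega_0$ has not been computed. The example in [1] uses $\omega_1=0.6$, which lies outside the high-frequency regime studied here.

## VI. Conclusions

In the linearized Schrödinger equation, the negative frequencies of a probe require an exponentially large input. With a defocusing cubic term, they obey a bound that no input can overcome. Under the assumptions of Theorem 2, the probe of [1] can be generated up to the amplitude $(1+o(1))\,8\sqrt{2\omega_1/g}\,e^{-\sqrt{\omega_1}}$, and at fixed amplitudes the optimal tracking error tends to $|a|/2$.

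This does not rule out extremum seeking for the nonlinear plant. Positive-frequency probes can be generated up to $\mathcal O(1/\omega)$ with bounded input, and they identify the gradient and the Hessian. A feedback law that stabilizes those motions remains to be designed.
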